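# A Gaussian Min-Max Theorem for Solutions and Its Consequences for High-dimensional Classification Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin classifiers such as the Support Vector Machine (SVM), Distance Weighted Discrimination (DWD) and the FLAME family solve random convex programs. For Gaussian data, such programs are usually studied with the convex Gaussian min-max theorem, which compares their optimal value with that of a simpler auxiliary problem. We prove a comparison for the law of the solution itself. It holds for every convex-concave problem with an $n\times d$ Gaussian matrix, and for every event on which the primal and dual solutions are nonzero. If the event has probability $\eta$ in the auxiliary problem, its true probability is at most $2\sqrt\pi\,\eta\{\sqrt{n+d}+\sqrt{2\log(1/\eta)}\}$. No smoothness, strong convexity or relation between $n$ and $d$ is assumed, and the square-root factor is necessary when $n=d$.

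For Gaussian classes and non-degenerate fits, we deduce finite-sample laws whose constants do not depend on the loss or the class imbalance. They describe the margins and the amount of data-piling. With a Euclidean penalty, the direction behaves like ridge discriminant analysis on an effective sample size given by the dual weights, and for SVM the number of piled observations approximates the degrees of freedom of that ridge. With identity covariance in addition, an explicit formula corrects the imbalance bias of the intercept.

## 1 Introduction

A linear classifier assigns $x\in\mathbb R^d$ to the class $\operatorname{sign}(x^T\omega+\beta)$. The direction $\omega$ and the intercept $\beta$ are estimated from $n_+$ observations of a minority class and $n_-$ observations of a majority class. We write $n=n_++n_-$ and $N=n+d$.

SVM (Cortes and Vapnik, 1995) and DWD (Marron et al., 2007) are two standard estimators. Qiao and Zhang (2013a) placed them at the two ends of a family, FLAME. They studied it in separate limits, including $n_-\to\infty$ with $d$ fixed and $d\to\infty$ with $n$ fixed.

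### 1.1 Motivation: from optimal values to solutions

Qiao and Zhang explain the behavior of these machines through the observations that influence the fit. In their account, few influential observations give a noisy direction, and unbalanced ones give a biased intercept. They also ask about procedures that estimate the direction first and the intercept afterwards.

These are questions about the solution of a convex program and its Lagrange multipliers. Some concern exact equalities: an observation is *piled* when its margin sits exactly at a kink of the loss. A comparison of optimal values does not see such features directly.

Our main result, Theorem 1, compares the solutions. Any property that fails for the auxiliary solution with probability much smaller than $N^{-1/2}$ holds with high probability for the true solution, provided the latter is non-degenerate. The property need only be measurable. The theorem is not specific to classification, and applies equally to penalized regression and to linear and conic programs with a Gaussian matrix.

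### 1.2 Outlines

Section 2 defines the machines and reviews earlier work. Section 3 states the comparison theorem and its sharpness. Section 4 applies it to margins, data-piling and directions, and Section 5 to the intercept. Section 6 concludes. All proofs are in the Appendix.

## 2 Classification Machines and Gaussian Comparisons

### 2.1 Loss functions and dual weights

Let $y_i\in\{+1,-1\}$ be the labels and $u_i=y_i(x_i^T\omega+\beta)$ the margins. A machine minimizes $\sum_i\ell(u_i)+R(\omega)$.

**Assumption 1.** The labels are fixed, with $1\le n_+\le n_-$. The $x_i\sim N(\mu_{y_i},\Sigma)$ are independent, and $\Sigma$ is positive definite. We put $\mu=(\mu_+-\mu_-)/2$.

**Assumption 2.** The loss $\ell:\mathbb R\to[0,\infty]$ and the penalty $R:\mathbb R^d\to(-\infty,\infty]$ are non-random, proper, lower semicontinuous and convex. The loss is non-increasing and not constant.

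The FLAME loss, with parameters $C>0$ and $\theta\in[0,1]$, is
$$
\ell(u)=[V(u)-\theta\sqrt C]_+,\qquad 
V(u)=\begin{cases}2\sqrt C-Cu,&u\le 1/\sqrt C,\\ 1/u,&\text{otherwise.}\end{cases}
$$
DWD is the case $\theta=0$ and SVM is the case $\theta=1$. Hard-margin losses and $\ell_1$ penalties also satisfy Assumption 2. We call the penalty *Euclidean* if it is $\lambda\|\omega\|^2/2$ with $\lambda\ge0$, or the constraint $\|\omega\|\le1$.

A *fit* is a triple $(\omega,\beta,\alpha)$ satisfying the optimality conditions
$$
-\alpha_i\in\partial\ell(u_i),\qquad \sum_i\alpha_iy_i=0,\qquad \sum_i\alpha_iy_ix_i\in\partial R(\omega).\tag{1}
$$
If $(\omega,\alpha)$ is not unique, we take the pair that minimizes $\omega^T\Sigma\omega+\|\alpha\|^2$. The fit is *non-degenerate* if it exists and both $\omega$ and $\alpha$ are nonzero.

The dual weight $\alpha_i\ge0$ measures the influence of observation $i$. We count the influential observations by the effective sample size of Kish (1965):
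$$
n_e=\frac{(\sum_i\alpha_i)^2}{\sum_i\alpha_i^2}\le\nu:=\frac{4n_+n_-}{n}.\tag{2}
$$
The inequality follows from Cauchy–Schwarz, since each class carries half of the total weight.

### 2.2 Earlier comparisons

The convex Gaussian min-max theorem (Gordon, 1985; Stojnic, 2013; Thrampoulidis et al., 2015) compares the value of
$$
\min_w\max_\alpha\ \{\Psi(w,\alpha)-\alpha^TZw\}\tag{3}
$$
with the value obtained when $\alpha^TZw$ is replaced by $\|w\|g^T\alpha+\|\alpha\|h^Tw$. Here $\Psi$ is convex-concave, and $Z$, $g$, $h$ have independent standard normal entries. Akhtiamov et al. (2024) allow several independent matrices.

To locate the optimizer by this route, one deletes a neighborhood of a candidate and shows that the value rises by more than its fluctuations. This needs a growth condition. It typically resolves distances of order $n^{-1/4}$, and the active set needs a separate argument (Miolane and Montanari, 2021; Celentano et al., 2023).

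For margin classifiers, limits with $d/n$ fixed were obtained by Mai and Liao (2019), Kammoun and Alouini (2020) and Lyu et al. (2025), among others. The forms of our formulas in Section 4 are anticipated by these limits. Bellec (2022, 2026) obtains representations with data-driven parameters under smoothness and curvature assumptions. Panahi (2026) gives a comparison of Gordon type for the iterates of training algorithms.

Our proof counts solutions by the Kac–Rice method. Maillard et al. (2020) and Asgari et al. (2025) use this method for smooth empirical risks, with accuracy $e^{o(n)}$. We compare two Kac–Rice integrands term by term and evaluate neither. Two exact results are close in spirit: the law of the solution of a Gaussian conic program (Amelunxen and Bürgisser, 2015), and the fact that expected signed counts of critical points depend only on the metric induced by a Gaussian field (Adler and Taylor, 2007).

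## 3 Comparison of Solutions

### 3.1 Primary and auxiliary problems

We use $\Psi$ only through the operator $\mathcal M=(\partial_w\Psi,\partial_\alpha(-\Psi))$. This operator is maximal monotone when $\Psi$ is closed, proper and convex-concave (Rockafellar, 1970). From now on $\mathcal M$ is any non-random maximal monotone operator on $\mathbb R^d\times\mathbb R^n$. For nonzero vectors we write $\hat w=w/\|w\|$ and $\hat\alpha=\alpha/\|\alpha\|$.

Both problems ask for $(w,\alpha)$ such that
$$
(s,-t)\in\mathcal M(w,\alpha).\tag{4}
$$
They differ in the definition of $s$ and $t$. We call $(w,\alpha,s,t)$ the *state* of a solution.

**Definition 1 (Primary problem).** Let $Z$ be an $n\times d$ standard Gaussian matrix, and put $s=Z^T\alpha$ and $t=Zw$. The solutions of (4) form a closed convex set. If this set is nonempty, the *primary solution* is its element of least norm.

**Definition 2 (Auxiliary problem).** Let $g\in\mathbb R^n$ and $h\in\mathbb R^d$ be independent standard Gaussian vectors. For nonzero $w$ and $\alpha$, put
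$$
p=-g^T\hat\alpha,\quad q=h^T\hat w,\quad s=\|\alpha\|(h-p\hat w),\quad t=\|w\|(g+q\hat\alpha).\tag{5}
$$
An *auxiliary solution* is a solution of (4) with $p>0$ and $q>0$.

These are the first-order conditions of (3) and of Gordon's problem.

### 3.2 The comparison theorem

**Theorem 1.** *(a) For every Borel set $\mathcal A$ of states with $w\ne0$ and $\alpha\neq0$,*
$$
\Pr(\text{the primary solution exists and has state in }\mathcal A)\le\sqrt{2\pi}\;\mathbb E\sup\,(p+q).\tag{6}
$$
*The supremum is over auxiliary solutions with state in $\mathcal A$, and is zero if there are none. If such an auxiliary solution exists with probability $\eta$, the right side is at most*
$$
\varepsilon_N(\eta):=2\sqrt\pi\,\eta\,\{\sqrt N+\sqrt{2\log(1/\eta)}\}.
$$

*(b) Suppose the variable consists of finitely many pairs $(w_k,\alpha_k)$, coupled by one maximal monotone operator. Let each pair have its own independent $Z_k$, $g_k$, $h_k$, and apply Definitions 1 and 2 to each block. Then (6) holds with $\prod_k\sqrt{2\pi}(p_k+q_k)$ in place of $\sqrt{2\pi}(p+q)$, for sets $\mathcal A$ on which no $w_k$ or $\alpha_k$ vanishes.*

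The set $\mathcal A$ may refer to individual coordinates, signs, ranks or active constraints. The next result shows that the price for this generality cannot be reduced.

**Proposition 2.** *(a) For all $n$ and $d$, there is an operator for which (6) is an equality for every $\mathcal A$.*

*(b) There is $c>0$ such that, for all large $n=d$, some linear program and some set $\mathcal A$ have primary probability greater than $c\sqrt n$ times the auxiliary probability.*

The set in (b) expresses a counting constraint. The primal and dual solutions of a generic linear program have equally many nonzero coordinates, whereas in the auxiliary problem the two counts rarely agree.

## 4 Theoretical Properties

Assumptions 1 and 2 are in force in Sections 4 and 5. A statement made "with probability $1-\delta$" means that, outside an event of probability at most $\delta$, it holds whenever the fit is non-degenerate. We put $\Lambda=\log(N/\delta)$ for $\delta\in(0,1)$. The letter $K$ denotes an absolute constant that may change between occurrences.

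### 4.1 Margins and data-piling

Let $\rho^2=\omega^T\Sigma\omega$ and $\zeta_\pm=\pm(\mu_\pm^T\omega+\beta)$. Given the fit, the margin of a new observation from class $\pm$ has law $F_\pm=N(\zeta_\pm,\rho^2)$.

**Theorem 3.** *Fix a Borel set $\mathcal E\subset\mathbb R^n\times\mathbb R^d$ of standard Gaussian measure $1-\eta$. With probability $1-\varepsilon_N(\eta)$, there are $(g,h)\in\mathcal E$ and $\tau,\sigma>0$ such that*
$$
u_i-\tau\alpha_i=\zeta_{y_i}+\rho g_i\quad\text{for all }i,\tag{7}
$$
$$
\frac{\sum_i\alpha_iy_ix_i+\sigma\Sigma\omega}{\sum_i\alpha_i}=\mu+\frac{\Sigma^{1/2}h}{\sqrt{n_e}}.\tag{8}
$$
*Here $\tau=q\rho/\|\alpha\|$ and $\sigma=p\|\alpha\|/\rho$, where $p$ and $q$ are given by (5) with $w=\Sigma^{1/2}\omega$.*

There are no remainder terms. The vectors $g$ and $h$ may be required to have any property that white noise has with sufficiently high probability. The remaining theorems come from particular choices of $\mathcal E$.

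**Theorem 4.** *With probability $1-\delta$, there is $\tau>0$ such that, for both classes and all intervals $I$,*
$$
\left|\frac{\#\{i:y_i=\pm1,\ u_i-\tau\alpha_i\in I\}}{n_\pm}-F_\pm(I)\right|\le K\sqrt{\frac{\Lambda}{n_\pm}}.\tag{9}
$$
*For FLAME with $\theta>0$, let $k_\pm$ be the numbers of observations piled at $u_\theta=1/(\theta\sqrt C)$. Then*
$$
\left|k_\pm/n_\pm-F_\pm\big([u_\theta-\tau\theta^2C,\ u_\theta]\big)\right|\le K\sqrt{\Lambda/n_\pm}.
$$
*Both statements remain true for unequal positive definite covariances $\Sigma_\pm$, with $F_\pm=N(\zeta_\pm,\omega^T\Sigma_\pm\omega)$ and a separate $\tau_\pm$ for each class. In that case the least-norm convention uses $\Sigma_++\Sigma_-$.*

Thus training inflates each margin in proportion to its dual weight, and removing the inflation recovers the test distribution. The piled observations are those whose corrected margins fall in a window of length $\tau\theta^2C$.

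### 4.2 Discriminant directions

The Bayes direction is $\Sigma^{-1}\mu$. Assume $\mu\ne0$, and put
$$
b=\Sigma^{-1/2}\mu,\qquad D_\kappa=\Sigma(\Sigma+\kappa I)^{-1},\qquad r(\Sigma)=\operatorname{tr}(\Sigma^2)/\|\Sigma\|_{\rm op}^2 .
$$
In the inner product defined by $\Sigma$, the cosine between $\omega$ and the Bayes direction is $\mu^T\omega/(\rho\|b\|)$.

**Theorem 5.** *Let the penalty be Euclidean. With probability $1-\delta$, there is $\kappa\ge0$ such that*
$$
\left|\frac{\mu^T\omega}{\rho\|b\|}-\frac{b^TD_\kappa b}{\|b\|\sqrt{\|D_\kappa b\|^2+\operatorname{tr}(D_\kappa^2)/n_e}}\right|\le K\sqrt{\frac{\Lambda}{r(\Sigma)}}.\tag{10}
$$
*For the soft-margin or hard-margin SVM, with $k$ piled observations in total, the same $\kappa$ satisfies*
$$
|\operatorname{tr}D_\kappa-k|\le K\Lambda^{3/2}\sqrt N.\tag{11}
$$

When $\Sigma=I$, the parameter $\kappa$ cancels and
$$
\cos\angle(\omega,\mu)=\frac{\|\mu\|}{\sqrt{\|\mu\|^2+d/n_e}}+O\big(\sqrt{\Lambda/d}\big).\tag{12}
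$$
The loss and the imbalance therefore affect the angle only through the observable number $n_e$. This makes the explanation of Qiao and Zhang quantitative. For fixed $\delta$, the error vanishes whenever $\log N=o(d)$, even if $n_+=1$.

For general $\Sigma$, the direction behaves like ridge discriminant analysis with a mean estimated from $n_e$ observations. By (11), which is informative when $k\gg\Lambda^{3/2}\sqrt N$, each piled observation contributes about one degree of freedom to that ridge. The amount of piling thus also measures how far SVM has adjusted for the covariance.

## 5 Choice of the Intercept and Parameters

The mean within-class error, MWE, is the average of the two class error probabilities. For a direction with $\mu^T\omega>0$, it is minimized by $\beta^*=-\omega^T(\mu_++\mu_-)/2$.

Qiao and Zhang (2013b) reduce the bias of $\beta$ by combining two losses. Nakayama et al. (2017) correct it for SVM as $d\to\infty$ with $n$ fixed. The following correction applies to every loss in Assumption 2 and needs no held-out data. Let $\bar x_\pm$ be the class means, let $\tilde\mu=(\bar x_+-\bar x_-)/2$, and define
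$$
\tilde\beta=-\frac{\omega^T(\bar x_++\bar x_-)}2+\frac{\|\omega\|\,d\,(1/n_+-1/n_-)}{4\sqrt{d/n_e+(\|\tilde\mu\|^2-d/\nu)_+}}.
$$

**Theorem 6.** *Let $\Sigma=I$ and let the penalty be Euclidean. With probability $1-\delta$,*
$$
|\tilde\beta-\beta^*|\le K\|\omega\|\sqrt{\Lambda/n_+},
$$
*and, with $\Phi$ the standard normal distribution function,*
$$
\left|\operatorname{MWE}(\omega,\tilde\beta)-\Phi\left(-\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+d/n_e}}\right)\right|\le K\left(\frac\Lambda{n_+}+\|\mu\|\sqrt{\frac\Lambda d}\right).
$$

Up to $\sqrt\Lambda$, the first bound is the sampling error of a one-dimensional minority mean. The dimension and the majority sample size enter only through the logarithm.

In this model, $\theta$ need not balance the direction against the intercept. One can fit a fixed finite grid of parameters, keep the non-degenerate fit with the largest $n_e$, and use $\tilde\beta$. By a union bound, the result is the best corrected classifier on the grid up to the stated error, with $\delta$ divided by the size of the grid.

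## 6 Conclusion and Discussion

The law of a non-degenerate solution of a Gaussian convex-concave problem is dominated by the law of Gordon's auxiliary solution, with the explicit weight $\sqrt{2\pi}(p+q)$. For classification, this gives finite-sample descriptions of margins, piling, directions and intercepts across the FLAME family.

The results have three limitations. The data must be Gaussian. The comparison transfers rare events, so it gives concentration but not limit distributions of fluctuations. Finally, $\tau$, $\sigma$ and $\kappa$ are random. We have expressed their effect through observable quantities in (11), (12) and Theorem 6, but not for arbitrary penalties.

## Appendix

### Standard facts

We use the following results.

1. **Monotone operators** (Bauschke and Combettes, 2017). Subdifferentials of proper lower semicontinuous convex functions are maximal monotone, and adding a monotone linear map preserves maximality. A maximal monotone $\mathcal M$ has a closed graph. By Minty's theorem, $x(z)=(I+\mathcal M)^{-1}z$ is defined everywhere and is Lipschitz, and $z\mapsto(x(z),z-x(z))$ is a bijection onto the graph. For $\epsilon>0$, each equation $\xi\in\mathcal M(x)+\epsilon x$ has exactly one solution.

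2. **Area formula** (Evans and Gariepy, 2015). Let $F$ be locally Lipschitz from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and let $\xi$ have density $f$. For measurable $\psi\ge0$,
$$
\mathbb E\sum_{z:F(z)=\xi}\psi(z)=\int\psi(z)f(F(z))\,|\det DF(z)|\,dz.
$$
Moreover, $F^{-1}(\xi)$ is almost surely countable.

3. **Tail bounds** (Boucheron et al., 2013; Massart, 1990). A 1-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance factor 1. Also, $\Pr(|\chi^2_l-l|>2\sqrt{lx}+2x)\le2e^{-x}$. An empirical distribution function of $l$ i.i.d. observations has uniform error greater than $x$ with probability at most $2e^{-2lx^2}$.

### A determinant lemma

The expectation below is a variant of the identity of Godsil and Gutman (1981) between random determinants and matchings.

**Lemma 7.** *Let $X$ be a square matrix and $Y=I-X$, with $\langle Xv,Yv\rangle\ge0$ for all $v$. Let $Q$ be skew-symmetric. Let $U$ and $V$ be orthogonal subspaces with projections $P_U$ and $P_V$. Let $G$ be a standard Gaussian linear map from $U$ to $V$, extended by zero on $U^\perp$. Write*
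$$
\det\{Y+(Q+pP_U+qP_V)X\}=\sum_{i,j}m_{ij}p^iq^j.
$$
*Then all $m_{ij}\ge0$, the determinant $\det\{Y+(Q+G-G^T)X\}$ is nonnegative, and its expectation is $\sum_jj!\,m_{jj}$. The formula for the expectation holds for arbitrary $Q$.*

*Proof.* Suppose $v^TJv\ge0$ for all $v$. Then $\det(J+cI)$ never vanishes for $c>0$ and is positive for large $c$. Hence $\det J\ge0$, and the same holds for every principal minor of $J$.

For $\epsilon>0$, put $X_\epsilon=X+\epsilon Y$. For $v\ne0$,
$$
\langle X_\epsilon v,v\rangle=\|Xv\|^2+\epsilon\|Yv\|^2+(1+\epsilon)\langle Xv,Yv\rangle>0,
$$
so $\det X_\epsilon>0$. Since $\langle Yv,X_\epsilon v\rangle\ge0$, the matrix $J=YX_\epsilon^{-1}+Q$ has a nonnegative quadratic form. For any matrix $L$,
$$
\det\{Y+(Q+L)X_\epsilon\}=\det(J+L)\det X_\epsilon.
$$
It is therefore enough to prove the assertions for $\det(J+L)$ and let $\epsilon\to0$.

Choose orthonormal coordinates adapted to $U$ and $V$. The coefficient of $p^iq^j$ is the sum of the principal minors of $J$ obtained by deleting $i$ coordinates of $U$ and $j$ coordinates of $V$. It is nonnegative. The matrix $J+G-G^T$ has the same quadratic form as $J$, so its determinant is also nonnegative.

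For $L=G-G^T$, use the expansion
$$
\det(J+L)=\sum_{|I|=|I'|}\pm\det L[I,I']\,\det J[I^c,I'^c],
$$
where the sign is positive for $I=I'$. A nonzero term requires $I=S\cup T$ and $I'=S'\cup T'$, with $S,S'$ sets of coordinates of $U$ and $T,T'$ sets of coordinates of $V$. It also requires $|S|=|T'|$ and $|T|=|S'|$. Then
$$
\det L[I,I']=\pm\det G[T',S]\det G[T,S'].
$$
If $I\ne I'$, some row or column of $G$ appears in only one factor. Reversing its sign shows that the mean is zero. If $I=I'$, then $|S|=|T|=j$ and $\det L[I,I]=(\det G[T,S])^2$, which has mean $j!$. Summing gives the formula. This last step used no property of $J$. ∎

### Proof to Theorem 1

**Step 1: comparison under a random shift.** Let $\mathcal M'$ be maximal monotone, and let $\xi$ be an independent random vector with a density $f$ on $\mathbb R^N$. Consider both problems for the operator $\mathcal M'-\xi$.

Write $x=(w,\alpha)$ and $\mathcal N(x)=(-s,t)$. Let $x(z)=(I+\mathcal M')^{-1}z$. Solutions correspond bijectively to roots of $F(z)=\xi$, where
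$$
F(z)=z-x(z)+\mathcal N(x(z)).
$$
In the auxiliary problem, $z$ is restricted to the open set where $p,q>0$. For almost every $z$, the derivative $X=Dx(z)$ exists. Monotonicity gives $\langle Xv,Yv\rangle\ge0$ with $Y=I-X$, and $DF=Y+(D\mathcal N)X$.

Fix such a $z$ with $\rho=\|w\|>0$ and $a=\|\alpha\|>0$. Let $U=w^\perp\subset\mathbb R^d$ and $V=\alpha^\perp\subset\mathbb R^n$. For $c\in\mathbb R$, $g^\perp\in V$ and $h^\perp\in U$, define
$$
H=c\,\hat\alpha\hat w^T+g^\perp\hat w^T+\hat\alpha(h^\perp)^T,\qquad Q=\begin{pmatrix}0&-H^T\\H&0\end{pmatrix}.
$$

In the primary problem, decompose $Z=H+G$ with $G=P_VZP_U$. Then $c$, $g^\perp$, $h^\perp$ and $G$ are independent and standard Gaussian, and
$$
s=H^T\alpha,\qquad t=Hw,\qquad D\mathcal N=Q+G-G^T.
$$

In the auxiliary problem, decompose $g=g^\perp-p\hat\alpha$ and $h=h^\perp+q\hat w$. Then $p$, $q$, $g^\perp$ and $h^\perp$ are independent and standard Gaussian. Take $c=q-p$, so that $H=g\hat w^T+\hat\alpha h^T$. By (5), $s=\|\alpha\|h+(g^T\alpha)\hat w$ and $t=\|w\|g+(h^Tw)\hat\alpha$. Evaluating and differentiating these expressions gives
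$$
s=H^T\alpha,\qquad t=Hw,\qquad D\mathcal N=Q+\frac{pa}{\rho}P_U+\frac{q\rho}{a}P_V.
$$

Hence $\chi=\mathbf 1\{\text{state}\in\mathcal A\}f(F(z))$ and the coefficients $m_{ij}$ of Lemma 7 are the same functions of $(z,c,g^\perp,h^\perp)$ in both problems. By the area formula, Tonelli's theorem and Lemma 7,
$$
\mathbb E\,\#\{\text{solutions of the primary problem in }\mathcal A\}=\int\mathbb E\Big[\chi\sum_jj!\,m_{jj}\Big]dz.\tag{A.1}
$$
For $\gamma\ge0$, summing over auxiliary solutions in $\mathcal A$ gives likewise
$$
\mathbb E\sum(p+q)\mathbf 1_{\{pq\ge\gamma\}}
=\int\mathbb E\Big[\chi\,(p+q)\mathbf 1_{\{p,q>0,\ pq\ge\gamma\}}\sum_{i,j}m_{ij}\Big(\frac{pa}\rho\Big)^i\Big(\frac{q\rho}a\Big)^j\Big]dz.\tag{A.2}
$$

The map $(p,q)\mapsto(c,v)=(q-p,pq)$ is a bijection from the positive quadrant onto $\mathbb R\times(0,\infty)$. Its Jacobian has absolute value $p+q$, and $p^2+q^2=c^2+2v$. Thus, for measurable $\psi\ge0$,
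$$
\sqrt{2\pi}\,\mathbb E\big[(p+q)(pq)^j\psi(q-p)\mathbf 1_{\{p,q>0,\ pq\ge\gamma\}}\big]
=\int\psi(c)\frac{e^{-c^2/2}}{\sqrt{2\pi}}\,dc\int_\gamma^\infty v^je^{-v}dv.\tag{A.3}
$$
The last integral is at least $e^{-\gamma}j!$. Discarding the nonnegative terms with $i\ne j$ in (A.2), we obtain
$$
\text{(A.1)}\le e^{\gamma}\sqrt{2\pi}\times\text{(A.2)}.\tag{A.4}
$$
Equality holds if $\gamma=0$ and the discarded terms vanish.

**Step 2: regularization.** Take $\mathcal M'=\mathcal M+\epsilon I$ and $\xi=\epsilon^2\xi_0$, with $\xi_0$ standard Gaussian. The primary problem then has exactly one solution $x_\epsilon$.

The auxiliary problem has at most one. Indeed, the set $\{g^T\alpha<0,\ h^Tw>0\}$ is convex, and $D\mathcal N$ has a nonnegative quadratic form on it. So $\mathcal M+\epsilon I+\mathcal N$ is strictly monotone there.

Suppose the original primary solution $x_0$ exists. Monotonicity gives $\langle x_\epsilon-\epsilon\xi_0,\,x_\epsilon-x_0\rangle\le0$, and hence
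$$
\|x_\epsilon-\epsilon\xi_0\|\le\|x_0-\epsilon\xi_0\|.
$$
Since the graph is closed, every limit point of $x_\epsilon$ as $\epsilon\to0$ is a solution of norm at most $\|x_0\|$. Therefore $x_\epsilon\to x_0$, and the states converge too.

**Step 3: passage to the limit.** By inner regularity, we may assume that $\mathcal A$ is compact. Its closed $r$-neighborhood $\mathcal A_r$ avoids $w=0$ and $\alpha=0$ for small $r$. Fix $\gamma>0$, apply (A.4) to $\mathcal A_r$, and let $\epsilon\to0$ along a sequence.

By Step 2 and Fatou's lemma, the lower limit of the left side is at least the probability in (6). On the right, the sum has at most one term, which is bounded by $\|g\|+\|h\|$. Any limit point of regularized auxiliary solutions in $\mathcal A_r$ with $pq\ge\gamma$ is an auxiliary solution for $\mathcal M$ with the same two properties. The reverse Fatou lemma therefore bounds the probability in (6) by
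$$
e^\gamma\sqrt{2\pi}\,\mathbb E\sup\{p+q:\text{auxiliary solutions in }\mathcal A_r\text{ with }pq\ge\gamma\}.
$$
As $r\downarrow0$, compactness shows that this supremum decreases to the corresponding one for $\mathcal A$. Dominated convergence, followed by $\gamma\downarrow0$, proves (6). For general Borel sets the supremum is Lebesgue measurable, by the measurable projection theorem.

Finally, $p+q\le\sqrt2\,\|(g,h)\|$. For an event $\mathcal B$ of probability $\eta>0$, Jensen's inequality and Fact 3 give, for every $\lambda>0$,
$$
\mathbb E\big[\|(g,h)\|\mid\mathcal B\big]\le\sqrt N+\lambda/2+\lambda^{-1}\log(1/\eta).
$$
Optimizing over $\lambda$ gives
$$
\sqrt{2\pi}\,\mathbb E\big[(\|g\|+\|h\|)\mathbf 1_{\mathcal B}\big]\le\varepsilon_N(\eta).\tag{A.5}
$$
This completes (a).

**Step 4: several blocks.** Make the decompositions of Step 1 in each block. The auxiliary determinant is a polynomial in all the $p_k$ and $q_k$. Its coefficients are nonnegative by the principal-minor argument of Lemma 7.

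The expectation formula in that lemma holds for arbitrary $Q$, so we may integrate out the $G_k$ one at a time. This replaces $\prod_kp_k^{i_k}q_k^{j_k}$ by $\prod_kj_k!\,\mathbf 1_{\{i_k=j_k\}}$. Applying (A.3) in each block gives (A.4), with one factor $e^\gamma\sqrt{2\pi}(p_k+q_k)$ for each block. Steps 2 and 3 apply as before, since the region where all $p_k,q_k>0$ is convex and $\prod_k(\|g_k\|+\|h_k\|)$ is integrable. ∎

### Proof to Proposition 2

(a) Let $\mathcal M$ be the normal cone operator of a single point $(w,\alpha)$ with both parts nonzero. In both problems the state is the same function of $(c,g^\perp,h^\perp)$. Equality follows from (A.3) with $j=\gamma=0$.

(b) Let $\mathcal M'$ be the normal cone operator of the nonnegative orthant, and let $\xi=(\xi',\xi'')$ be standard Gaussian. Given $\xi$, the primary problem for $\mathcal M'-\xi$ is a linear program together with its dual. Let $\mathcal A$ require that the supports $S$ of $w$ and $T$ of $\alpha$ satisfy $|S|=|T|\ge1$.

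Fix such $S$ and $T$. The linear equations in (4) almost surely determine $2n$ nonzero numbers, namely the variables on the supports and the slacks off them. Reversing the sign of one row or column of $Z$, together with the matching entry of $\xi$, reverses exactly one of these numbers. All have the required signs with probability $4^{-n}$.

The solution set is convex and almost surely countable, so it has at most one point. The primary probability, averaged over $\xi$, is therefore
$$
\pi_n=4^{-n}\sum_{k=1}^n\binom nk^2=4^{-n}\left\{\binom{2n}n-1\right\}\asymp n^{-1/2}.
$$

For this operator, $X$ is the coordinate projection onto $S\cup T$. So $\det DF$ is the principal minor of $D\mathcal N$ on $S\cup T$. Replacing $(p,q)$ by $(vp,q/v)$, with $H$ fixed, multiplies this minor by $v^{|S|-|T|}=1$. Hence only terms with $i=j$ occur, and (A.4) with $\gamma=0$ gives
$$
\sqrt{2\pi}\,\mathbb E\sum(p+q)=\pi_n.
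$$

Every auxiliary solution satisfies $p\hat w=(h+\xi'/\|\alpha\|)_+$. Thus $p^2\ge\#\{j:h_j\ge1,\ \xi'_j\ge0\}$, and this count exceeds $n/20$ except with exponentially small probability. The averaged auxiliary probability is therefore at most $K\pi_n/\sqrt n$ for large $n$. Some fixed $\xi$ must then satisfy the claim. ∎

### Proof to Theorem 3

Let $Z$ have rows $y_i(x_i-\mu_{y_i})^T\Sigma^{-1/2}$, so that it is standard Gaussian. Let $M$ have rows $y_i\mu_{y_i}^T\Sigma^{-1/2}$. Put $R_0(w)=R(\Sigma^{-1/2}w)$. With $\ell^*$ the convex conjugate, let $T(\alpha)=\sum_i\ell^*(-\alpha_i)$ if $y^T\alpha=0$, and $T(\alpha)=\infty$ otherwise. By Fact 1, the operator
$$
\mathcal M(w,\alpha)=\big(\partial R_0(w)-M^T\alpha,\ \partial T(\alpha)+Mw\big)
$$
is maximal monotone.

Assumption 2 implies that $\ell^*(-\,\cdot)$ is finite on some interval $[0,\epsilon)$. Small weights proportional to $1/n_{y_i}$ lie inside this interval and satisfy $y^T\alpha=0$. The subdifferential sum rule therefore applies to $T$. It shows that (4) is equivalent to (1), with $\beta$ the multiplier of the constraint.

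Removing a null set, we may take $\mathcal E$ to be a countable union of compact sets. Let $\mathcal A$ consist of the states with $w,\alpha\ne0$ that cannot be written in the form (5) with $(g,h)\in\mathcal E$ and $p,q>0$. The representable states form a countable union of compact sets, so $\mathcal A$ is Borel.

An auxiliary state can lie in $\mathcal A$ only if $(g,h)\notin\mathcal E$. By (6) and (A.5), with probability $1-\varepsilon_N(\eta)$ we have
$$
Zw=\rho g+\tau\alpha,\qquad Z^T\alpha=\|\alpha\|h-\sigma w
$$
for some $(g,h)\in\mathcal E$. Substituting into
$$
u_i=\zeta_{y_i}+(Zw)_i,\qquad \sum_i\alpha_iy_ix_i=\Big(\sum_i\alpha_i\Big)\mu+\Sigma^{1/2}Z^T\alpha
$$
gives (7) and (8). ∎

Note that $\varepsilon_N(\eta)\le K\sqrt{N\eta}$. In the next three proofs, $\mathcal E$ is defined by polynomially many inequalities from Fact 3, each taken at a sufficiently large absolute multiple of $\Lambda$. A union bound then gives $\varepsilon_N(\eta)\le\delta/2$.

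### Proof to Theorem 4

Let $\mathcal E$ require that, in each class, the empirical distribution function of the $g_i$ is uniformly within $K\sqrt{\Lambda/n_\pm}$ of $\Phi$. Then (9) follows from (7).

For FLAME, $\alpha_i=0$ when $u_i>u_\theta$, and $\alpha_i\ge\theta^2C$ when $u_i<u_\theta$. At $u_i=u_\theta$ we have $\alpha_i\in[0,\theta^2C]$. Hence $u_i=u_\theta$ exactly when $u_i-\tau\alpha_i\in[u_\theta-\tau\theta^2C,u_\theta]$, and (9) applies.

For unequal covariances, use one block for each class, with $w_\pm=\Sigma_\pm^{1/2}\omega$. Standardize the rows of each block by its own covariance. Define $R_0(w_+,w_-)=R(\omega)$ on this subspace and $\infty$ elsewhere. The operator of the previous proof again encodes (1). In a non-degenerate fit all four vectors are nonzero, because the classes carry equal weight.

By Theorem 1(b) and Cauchy–Schwarz, (7) holds in each class, with its own $\rho_\pm$ and $\tau_\pm$, outside an event of probability $KN\sqrt\eta$. The same choice of $\mathcal E$, with a larger constant, completes the proof. ∎

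### Proof to Theorem 5

**The set $\mathcal E$.** Work in an eigenbasis of $\Sigma$, with eigenvalues in decreasing order. Require $\|g\|+\|h\|\le K\sqrt{N\Lambda}$, and
$$
\Big|\sum_{j\le l}(h_j^2-1)\Big|\le K(\sqrt{l\Lambda}+\Lambda)\quad\text{for all }l\le d.
$$
Let $1\ge c_1\ge\dots\ge c_d\ge0$. Writing $c_j=\int_0^1\mathbf 1_{\{c_j>v\}}dv$ and using Jensen's inequality, we get
$$
\Big|\sum_jc_j(h_j^2-1)\Big|\le K\Big(\sqrt{\Lambda\textstyle\sum_jc_j}+\Lambda\Big).\tag{A.6}
$$

For $i=1,2$, consider the curve $\kappa\mapsto D_\kappa^ib/\|D_\kappa^ib\|$. Each coordinate has constant sign, and its square is a rational function of degree at most $4d$. Each coordinate thus has total variation at most $4d$, and the curve has length at most $4d^2$.

Take an $N^{-1/2}$-net of each curve with at most $4d^2\sqrt N+1$ points, and require $|h^Te|\le K\sqrt\Lambda$ at every net point $e$. Then
$$
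|h^TD_\kappa^ib|\le K\sqrt\Lambda\,\|D_\kappa^ib\|\qquad(\kappa\ge0,\ i=1,2).\tag{A.7}
$$

For a class of size $n'$, let $\Delta(x)=\#\{g_i\le x\}-n'\Phi(x)$. Require $|\sum g_i|\le K\sqrt{n'\Lambda}$, $\sup|\Delta|\le K\sqrt{n'\Lambda}$ and $\max|g_i|\le K\sqrt\Lambda$. Beyond the range of the sample, $|\Delta(x)|$ is $n'$ times a Gaussian tail. Splitting the integral at $|x|=K\sqrt\Lambda$ gives
$$
\int|x|\,|\Delta(x)|\,dx\le K\Lambda^{3/2}\sqrt n.\tag{A.8}
$$

**The direction.** For a Euclidean penalty, (1) gives $\sum_i\alpha_iy_ix_i=\lambda\omega$ for some $\lambda\ge0$. Put $\kappa=\lambda/\sigma$ and $D=D_\kappa$. Then (8) becomes
$$
p\hat w=D(\sqrt{n_e}\,b+h).\tag{A.9}
$$
Let $D_1=\|D\|_{\rm op}$ and $W^2=n_e\|Db\|^2+\operatorname{tr}D^2$. Taking squared norms in (A.9), and using (A.6) and (A.7), we find
$$
|p^2-W^2|\le K(\sqrt\Lambda D_1W+\Lambda D_1^2).
$$
Since $|p-W|$ is at most both $|p^2-W^2|/W$ and $|p^2-W^2|^{1/2}$, it follows that $|p-W|\le K\sqrt\Lambda D_1$. Taking the inner product of (A.9) with $b$ now gives
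$$
\left|b^T\hat w-\frac{\sqrt{n_e}\,b^TDb}{W}\right|\le\frac{\|b\|\,|W-p|+|h^TDb|}{W}\le K\|b\|\sqrt\Lambda\,\frac{D_1}{W}.
$$
The eigenvalues of $D/D_1$ dominate those of $\Sigma/\|\Sigma\|_{\rm op}$, so $W^2/D_1^2\ge r(\Sigma)$. Since $b^T\hat w=\mu^T\omega/\rho$, this proves (10).

**The number of piled observations.** We compute $pq$ in two ways. By (A.9),
$$
pq=h^TDh+\sqrt{n_e}\,h^TDb,\qquad \sqrt{n_e}\,\|Db\|\le p+\|h\|\le K\sqrt{N\Lambda}.
$$
Thus (A.6) and (A.7) give $|pq-\operatorname{tr}D|\le K\Lambda\sqrt N$.

Next write the SVM loss as $C(u_0-u)_+$, with $C=\infty$ for the hard margin. By (1) and (7), in class $\pm$,
$$
q\hat\alpha_i=\frac{\tau\alpha_i}{\rho}=f(g_i),\qquad f(x)=\min\Big\{\Big(\frac{u_0-\zeta_\pm}\rho-x\Big)_+,\ \frac{\tau C}\rho\Big\}.
$$
Therefore $pq$ is the total over both classes of $-\sum g_if(g_i)$. Observation $i$ is piled exactly when $g_i$ lies in the closed interval $I$ on whose interior $f'=-1$.

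Fix a class, and write $xf(x)=xf(0)+\psi(x)$. Since $f$ is 1-Lipschitz, $\sqrt{n'}|f(0)|\le q+\|g\|$. Hence $|f(0)\sum g_i|\le K\Lambda\sqrt N$.

Also $|\psi'(x)|\le2|x|$ almost everywhere. For a standard normal $g_0$, Gaussian integration by parts gives $\mathbb E\psi(g_0)=\mathbb Ef'(g_0)=-\Pr(g_0\in I)$. By (A.8),
$$
\Big|\sum\psi(g_i)+n'\Pr(g_0\in I)\Big|=\Big|\int\psi'(x)\Delta(x)\,dx\Big|\le K\Lambda^{3/2}\sqrt n.
$$
The number of piled observations in the class differs from $n'\Pr(g_0\in I)$ by at most $2\sup|\Delta|$. Adding the two classes gives $|pq-k|\le K\Lambda^{3/2}\sqrt N$, and (11) follows. ∎

### Proof to Theorem 6

Use the set $\mathcal E$ of the previous proof, omitting (A.7) if $\mu=0$. Here $\rho=\|\omega\|$ and $\tau\sum_i\alpha_i=\rho q\sqrt{n_e}$. Averaging (7) within each class gives
$$
\beta^*=-\frac{\omega^T(\bar x_++\bar x_-)}2+\frac{\rho q\sqrt{n_e}}4\Big(\frac1{n_+}-\frac1{n_-}\Big)+\frac{\rho(\bar g_+-\bar g_-)}2.\tag{A.10}
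$$
The last term is at most $K\rho\sqrt{\Lambda/n_+}$ in absolute value. Put
$$
B^2=d+n_e\|\mu\|^2,\qquad \tilde B^2=d+n_e(\|\tilde\mu\|^2-d/\nu)_+.
$$
The estimator $\tilde\beta$ consists of the first two terms of (A.10), with $q$ replaced by $d/\tilde B$. We show that this replacement costs at most $K\sqrt\Lambda$.

By (A.9), $\hat w=(\sqrt{n_e}\mu+h)/P$, where $P=\|\sqrt{n_e}\mu+h\|$. The estimates of the previous proof give
$$
|P-B|\le K\sqrt\Lambda,\qquad |qP-d|\le K(B\sqrt\Lambda+\Lambda),\qquad q\le\|h\|\le\sqrt d+K\sqrt\Lambda.
$$
If $B\ge\sqrt\Lambda$, the identity $q-d/B=\{q(B-P)+qP-d\}/B$ gives $|q-d/B|\le K\sqrt\Lambda$. If $B<\sqrt\Lambda$, both $q$ and $d/B$ are at most $K\sqrt\Lambda$, and the same bound holds.

Since $\tilde\mu\sim N(\mu,I/\nu)$, outside an event of probability $\delta/2$,
$$
\big|\|\tilde\mu\|^2-d/\nu-\|\mu\|^2\big|\le K\big\{\|\mu\|\sqrt{\Lambda/\nu}+(\sqrt{d\Lambda}+\Lambda)/\nu\big\}.
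$$
By (2), this gives $|\tilde B^2-B^2|\le K(B\sqrt\Lambda+\Lambda)$, and hence $|\tilde B-B|\le K\sqrt\Lambda$. As $B\tilde B\ge d$, we also have $|d/\tilde B-d/B|\le K\sqrt\Lambda$.

Thus $|q-d/\tilde B|\le K\sqrt\Lambda$. Substituting into (A.10), and using $n_e\le4n_+$, proves the first claim.

With $e=(\tilde\beta-\beta^*)/\rho$,
$$
\operatorname{MWE}(\omega,\tilde\beta)=\tfrac12\Phi(-\mu^T\omega/\rho-e)+\tfrac12\Phi(-\mu^T\omega/\rho+e).
$$
By Taylor's theorem, this differs from $\Phi(-\mu^T\omega/\rho)$ by at most $e^2$. The second claim follows from (12), or directly if $\mu=0$. ∎
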